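# POSITRON EMISSION TOMOGRAPHY IN SUBLINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of maximum-likelihood reconstruction in positron emission tomography (PET) is dominated by reading the $n\times d$ system matrix. We show that this cost need not be paid for each scan. After a preprocessing step that does not involve the data, any scan can be reconstructed in $\tilde O(n/\varepsilon+d/\varepsilon^2)$ time, where $\varepsilon$ is the error in the negative log-likelihood per detected event. The result holds for every non-negative matrix and all data, and it extends to background events and Lipschitz convex penalties. A second algorithm is online. It attains the convergence rate of Stochastic Soft-Bayes with $O(\sqrt d)$ amortized time per event instead of $O(d)$. We also prove lower bounds for algorithms that query and sample the matrix. Up to a logarithmic factor, they show that the first bound is optimal in all three parameters when $d\le n\le d^{4/3}$ and $\varepsilon\ge d^{-1/2}$, and that the complexity at a small fixed accuracy is $\min\{n,d^{3/2}\}$ for all $n\ge d$.

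***Index Terms*—** Positron emission tomography, sublinear-time algorithms, expectation maximization, online learning, query complexity.

## 1. INTRODUCTION

In positron emission tomography (PET), a scanner reports $n$ independent Poisson counts. Their means are obtained by applying a known non-negative matrix $A$ to an unknown image with $d$ voxels. The image is usually estimated by maximizing the likelihood. Throughout, $N$ is the number of non-zero entries of $A$, and $\varepsilon$ is the optimization error divided by the number of detected events.

The matrix is by far the largest object in this problem. Expectation maximization (EM) reads all of it in each iteration, and its time bound is $O(N\varepsilon^{-1}\log d)$. Li [1] removed the dependence on $n$ by a reduction to online portfolio selection. The resulting algorithm, Stochastic Soft-Bayes, reads one row in each of its $O(d\varepsilon^{-2}\log d)$ iterations. It was suggested in [1] that its $O(d)$ cost per iteration can hardly be lowered.

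Both running times can be quadratic in $n+d$, the combined size of the counts and the image. The matrix, however, describes the scanner and is reused from scan to scan. Must every reconstruction pay for it again?

A natural attempt is to replace matrix-vector products by simulated photons. The difficulty is that the gradient of the log-likelihood involves the reciprocals of the entries of $Ax$. These entries can be arbitrarily small, and the data may be concentrated on detectors that a simulated photon almost never reaches.

In this paper, we overcome this difficulty with no assumption on the matrix or the data. We prove the following.

- After $O(N\log d)$ preprocessing of $A$ alone, any scan can be reconstructed in $O\big((n/\varepsilon+d/\varepsilon^2)\log(nd/\varepsilon)\big)$ expected time (Theorem 1). At a fixed accuracy, this is nearly the time needed to read the counts and write the image. Penalized reconstruction additionally needs $\tilde O(1/\varepsilon)$ calls to a denoiser that does not involve $A$.
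- The convergence rate of Stochastic Soft-Bayes is attainable with $O(\sqrt d)$ amortized time per event. The total time is $O(d^{3/2}\varepsilon^{-2}\log d)$, independent of $n$ (Theorem 2).
- Any algorithm that accesses the matrix through entries, row samples, and column samples needs $\Omega\big(d/\varepsilon^2+\min\{n/\varepsilon,\,d^{3/2}/\sqrt\varepsilon\}\big)$ accesses, for $n\ge d$ and small $\varepsilon\ge d^{-1/2}$ (Theorem 3).

Two ideas underlie the first result. One is a rescaling of the rows, obtained by approximately reconstructing a fictitious scan with one count in every detector. This single rescaling makes sampling efficient for all future data. The other is a rule that learns the reciprocals of the forward projection from a constant number of simulated photons per detector and iteration, on average, with only logarithmic regret.

Our concern is worst-case complexity at moderate accuracy. When $\varepsilon$ is so small that our bounds exceed $N$, methods that read the whole matrix may be preferable.

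## 2. RELATED WORK

EM was introduced for PET by Shepp and Vardi [2]. Its $O(1/t)$ rate comes from an entropy potential going back to [3, 4]; see [5] for a recent account. We use the same potential. Among stochastic methods, dual averaging with the logarithmic barrier [6] matches the $\tilde O(d^2/\varepsilon^2)$ time of [1]. To our knowledge, this is the best published bound for a stochastic first-order method on general instances. Recent methods for the related proportional fairness and packing problems [7, 8] use whole matrix-vector products.

Sublinear algorithms are known for matrix games with bounded entries and for related learning problems [9, 10]. Carmon et al. [11] sample single entries, as we do. For games on simplices, their time is $\tilde O(n+d+\rho^2/\varepsilon^2)$, where $\rho$ is the largest Euclidean norm of a row or column. In our normalization, $\rho=d$ already for a diagonal matrix.

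The closest result free of such a width parameter is due to Koufogiannakis and Young [12]. They solve packing and covering linear programs in $O(N+(n+d)\varepsilon^{-2}\log N)$ time, tracking matrix-vector products by random counters. Their $O(N)$ term is paid for each instance, because the right-hand side is absorbed into the matrix before preprocessing.

Several of our ingredients have precedents. EM with Monte Carlo projections, including the averaging of forward projections across iterations, was studied by Szirmay-Kalos et al. [13]. Our second algorithm is a smoothed form of stochastic EM [14]. A saddle-point formulation of the Poisson likelihood appears in [15], and solving such games by online learning is the subject of [16]. The rescaling rests on the optimality condition of log-optimal portfolios [17]. We are not aware of earlier sublinear guarantees for PET that hold for all matrices and data, or of corresponding lower bounds.

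## 3. EQUIVALENT FORMULATION AND CALIBRATION

We write $\Delta$ for the probability simplex in $\mathbb R^d$, where $d\ge2$, and $u$ for its center. We write $\mathbf 1$ for an all-ones vector and set $\phi(s):=s-1-\log s\ge0$. Real arithmetic, logarithms, and uniform random numbers have unit cost.

### 3.1. The objective

Let $a_1,\dots,a_n$ be the rows of $A$ and $y_1,\dots,y_n$ the counts. Put $Y:=\sum_iy_i>0$ and $p:=y/Y$. We may assume that $A$ has no zero row or column. As in [18], we rescale the voxels so that each column sums to one. Up to an additive constant, the negative log-likelihood of the image $Yx$ is then $Y$ times
$$\|x\|_1-\sum_ip_i\log\langle a_i,x\rangle .$$

Multiplying rows by positive numbers changes this expression only by a constant. We therefore let $B$ be any such rescaling of $A$ and study
$$F(x):=h(x)-\sum_ip_i\log(Bx+r)_i,\qquad x\in\mathbb R_+^d. \tag{1}$$
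Here $r\ge0$ is a known background, rescaled along with the rows. The function $h$ is convex and $K$-Lipschitz in the $\ell_1$-norm, with $h(0)=0$ and $h(x)\ge\|x\|_1$. In particular, $K\geq 1$.

The *plain* problem has $r=0$, $h=\|\cdot\|_1$, and $K=1$. Adding $\beta$ times the total variation on a three-dimensional grid gives $K\le1+6\beta$.

Sums involving $p_i$ run over the support of $p$. A *weight vector* is a vector in $\mathbb R^n$ that is positive on this support and zero elsewhere.

As $F$ is coercive and lower semicontinuous, it has a minimizer $x^\star$. Define
$$F^\star:=F(x^\star),\quad s^\star:=Bx^\star+r,\quad w^\star_i:=p_i/s_i^\star,\quad g^\star:=B^\top w^\star,\quad \pi_j:=x_j^\star g_j^\star,$$
where $w^\star$ is a weight vector. The optimality condition reads
$$D(x):=h(x)-h(x^\star)-\langle g^\star,x-x^\star\rangle\ge0\qquad\forall x\ge0 .$$
Taking $x=x^\star+e_j$ and $x=0$ gives
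$$g^\star_j\le K,\qquad h(x^\star)\le\sum_j\pi_j=\langle w^\star,Bx^\star\rangle\le1. \tag{2}$$
For the plain problem, it also gives $\pi=x^\star\in\Delta$.

We need two further relations. First, expanding $\phi$ shows that for $x\ge0$ and any vector $s$ that is positive on the support of $p$,
$$h(x)-\sum_ip_i\log s_i-F^\star=D(x)+\sum_ip_i\phi(s_i/s_i^\star)+\langle w^\star,Bx+r-s\rangle. \tag{3}$$
Second, every weight vector $w$ satisfies
$$\sum_{j:\pi_j>0}\pi_j\Big(1+\log\frac{(B^\top w)_j}{g_j^\star}\Big)\ge1+\sum_ip_i\log\frac{w_i}{w_i^\star}-\langle w,r\rangle. \tag{4}$$
Indeed, by Jensen's inequality with the weights $w_i^\star B_{ij}/g_j^\star$, the left side is at least
$$\sum_iw_i^\star(Bx^\star)_i\big(1+\log(w_i/w_i^\star)\big).$$
Now substitute $w_i^\star(Bx^\star)_i=p_i-w_i^\star r_i$ and use $1+\log a\le a$ in the terms containing $r_i$.

### 3.2. Calibration

The following choice of $B$ does not depend on $p$, $r$, or $h$.

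**Lemma 1 (Calibration)** *In $O(N\log d)$ time, one can compute $v\in\Delta$ such that the matrix $B$ with rows $a_i/\langle a_i,v\rangle$ satisfies*
$$Bv=\mathbf 1,\qquad\sum_jB_{ij}\le2d\quad\forall i,\qquad\sum_iB_{ij}\le32n\quad\forall j. \tag{5}$$

*Proof.* Let $\psi(x):=\frac1n\sum_i\log\langle a_i,x\rangle$, and start from $x=u$. A *sweep* visits $j=1,\dots,d$ in turn and doubles $x_j$ as long as $\partial_j\psi(x)>4$. At the end of the $k$-th sweep, we record $\nu_k:=\|x\|_1\ge1$ and divide $x$ by $\nu_k$. We stop as soon as $\nu_k\le4$.

Suppose that $\max_\Delta\psi-\psi(x)\le\gamma$ at the start of a sweep. Throughout a doubling of $x_j$ we have $\partial_j\psi>2$, so $\psi$ gains at least twice the added mass. Hence, at every moment of the sweep,
$$2(\|x\|_1-1)\le\gamma+\log\|x\|_1\le\gamma+\|x\|_1-1 .$$
The sweep therefore ends, with $\nu_k\le1+\gamma$.

Each $\partial_j\psi$ is non-increasing in every coordinate. So after the division, $\partial_j\psi(x)\le4\nu_k$ for all $j$. By Jensen's inequality, every $x'\in\Delta$ then satisfies
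$$\psi(x')-\psi(x)\le\log\langle\nabla\psi(x),x'\rangle\le\log(4\nu_k).$$
Initially we may take $\gamma=\log d$. Thus $\nu_1\le1+\log d$, and $\nu_{k+1}\le1+\log(4\nu_k)\le0.95\nu_k$ whenever $\nu_k>4$. It follows that $\sum_k\nu_k=O(\log d)$.

There are thus $O(\log d)$ sweeps, and each coordinate is doubled at most $\log_2d+\sum_k\log_2\nu_k=O(\log d)$ times. If $Ax$ is maintained, a test or a doubling takes time proportional to the number of non-zero entries in its column. This gives the time bound.

Finally, put $v:=(x+u)/2$. The $j$-th column sum of $B$ is $n\,\partial_j\psi(v)\le2n\,\partial_j\psi(x)\le32n$. The row sums are at most $2d$ because $Bv=\mathbf 1$ and $v\ge u/2$. □

The preprocessing consists of Lemma 1 and the construction of alias tables [19] for all rows and columns, which takes $O(N)$ time and space. An index can then be drawn from any row or column, with probability proportional to the entries, in constant time.

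Let $\mathrm{Poi}(\lambda)$ denote a vector of independent Poisson variables with mean vector $\lambda$. To draw $\mathrm{Poi}(Bx)$, take from each column $j$ a Poisson number of samples, with mean $x_j\sum_iB_{ij}$, and tally them. Rows are treated likewise. By (5), the expected times are
$$O(n+d+n\|x\|_1)\ \text{ for }\mathrm{Poi}(Bx),\qquad O(n+d+d\|w\|_1)\ \text{ for }\mathrm{Poi}(B^\top w). \tag{6}$$

Let $W$ be the set of weight vectors with $\|w\|_1\le K$. Whatever the data, (2) and (5) give $\|w^\star\|_1=\langle g^\star,v\rangle\le K$. Thus $w^\star\in W$, and we may restrict attention to weight vectors for which sampling is cheap.

## 4. ONLINE LEARNING FROM SIMULATED COUNTS

In this section and the next, $B$ is calibrated. We have $F(x)=h(x)+\sup_w\Phi(x,w)$, where $w$ ranges over weight vectors and
$$\Phi(x,w):=1+\sum_ip_i\log\frac{w_i}{p_i}-\langle w,Bx+r\rangle .$$
Consider a game of $T$ rounds. In round $t$, IMAGE chooses $x_t$, DETECTOR replies with $w_t\in W$, and IMAGE pays $h(x_t)+\Phi(x_t,w_t)$. Each player observes the other only through simulated counts.

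DETECTOR draws $C_t\sim\mathrm{Poi}(Bx_t)$, sets $S_t:=C_1+\dots+C_t$, and plays
$$w_{t,i}:=\frac{tp_i}{S_{t,i}+tr_i+m_t+1},\qquad m_t:=\lceil\mu_t(S_t)\rceil. \tag{7}$$
Here, with $p_i/0=\infty$,
$$\mu_t(S):=\min\Big\{\mu\ge0:\sum_i\frac{tp_i}{S_i+tr_i+\mu}\le K\Big\}.$$

IMAGE starts from $x_1=u$ and has a parameter $M\ge4$. It draws $G_t\sim\mathrm{Poi}(MB^\top w_t)$ and sets
$$g_t:=\frac{\mathbf 1+G_t}M,\qquad x_{t+1}:=\mathrm{Den}(x_t\odot g_t), \tag{8}$$
where $\odot$ is the element-wise product and
$$\mathrm{Den}(z):=\operatorname*{arg\,min}_{x>0}\Big\{h(x)-\sum_jz_j\log x_j\Big\}.$$
The map $\mathrm{Den}$ is Poisson denoising. It does not involve $B$, and for the plain problem it is the identity. Its optimality condition is
$$h(x)\ge h(x_{t+1})+\sum_jx_{t,j}g_{t,j}\Big(\frac{x_j}{x_{t+1,j}}-1\Big)\qquad\forall x\ge0. \tag{9}$$
Taking $x=0$ gives $\|x_{t+1}\|_1\le\langle x_t,g_t\rangle$. As $w_t$ is bounded, $x_t$ and $S_t$ are integrable by induction, and the expectations below are finite.

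Define the empirical payoffs and the averages
$$\ell_t(w):=1+\sum_ip_i\log\frac{w_i}{p_i}-\langle w,C_t+r\rangle,\qquad\bar\ell:=\frac1T\sum_{t=1}^T\ell_t,\qquad\bar x:=\frac1T\sum_{t=1}^Tx_t .$$

The weights in (7) are correlated with the counts $C_t$. The added $1$ in the denominator compensates for this correlation, as the next proof shows.

**Lemma 2 (Regret of DETECTOR)** *It holds that*
$$\frac1T\sum_{t=1}^T\mathsf E\,\Phi(x_t,w_t)\ge\mathsf E\max_W\bar\ell-\frac{2K(1+\log T)}T .$$
*Moreover, with $\lambda:=\mu_T(S_T)/T$,*
$$\max_W\bar\ell=K\lambda-\sum_ip_i\log\big(S_{T,i}/T+r_i+\lambda\big). \tag{10}$$

*Proof.* Let $\tilde w_{t,i}:=tp_i/(S_{t,i}+tr_i+\mu_t(S_t))$. This vector satisfies the optimality conditions for maximizing $\ell_1+\dots+\ell_t$ over $W$, with multiplier $\mu_t(S_t)$. Substitution and complementary slackness give (10). Induction on $T$ gives the be-the-leader inequality [20],
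$$\sum_{t=1}^T\ell_t(\tilde w_t)\ge T\max_W\bar\ell .$$
It thus suffices to show that $\mathsf E\,\Phi(x_t,w_t)\ge\mathsf E\,\ell_t(\tilde w_t)-2K/t$.

Condition on $x_t$ and $S_{t-1}$, and regard $w_{t,i}$ as a function $\omega_i(C_t)$. The Stein–Chen identity for Poisson variables [21] states that
$$(Bx_t)_i\,\mathsf E\,\omega_i(C_t)=\mathsf E\big[C_{t,i}\,\omega_i(C_t-e_i)\big],$$
where the integrand on the right is zero if $C_{t,i}=0$. The function $\mu_t$ is non-increasing in each coordinate. So if $C_{t,i}\ge1$,
$$\omega_i(C_t-e_i)=\frac{tp_i}{S_{t,i}+tr_i+\lceil\mu_t(S_t-e_i)\rceil}\le\tilde w_{t,i}.$$
Hence $\mathsf E\langle w_t,Bx_t\rangle\le\mathsf E\langle\tilde w_t,C_t\rangle$. Also, $\langle w_t,r\rangle\le\langle\tilde w_t,r\rangle$ because $w_t\le\tilde w_t$. Finally, the denominators of $w_{t,i}$ and $\tilde w_{t,i}$ differ by at most $2$, so
$$\sum_ip_i\log(\tilde w_{t,i}/w_{t,i})\le2\|\tilde w_t\|_1/t\le2K/t. \qquad\square$$

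**Lemma 3 (Loss of IMAGE)** *It holds that*
$$\frac1T\sum_{t=1}^T\mathsf E\big[h(x_t)+\Phi(x_t,w_t)\big]\le F^\star+\frac{K+\log d}T+\frac{\mathsf E\|\bar x\|_1}M .$$

*Proof.* Take $x=x^\star$ in (9). For $\pi_j>0$, apply $a\ge1+\log a$ to $a=x_{t,j}g_{t,j}/(x_{t+1,j}g_j^\star)$. For the other $j$, drop the non-negative term containing $x_j^\star$. This gives
$$h(x_{t+1})-\langle x_t,g_t\rangle+\sum_{j:\pi_j>0}\pi_j\Big(1+\log\frac{g_{t,j}}{g_j^\star}\Big)\le h(x^\star)+\sum_j\pi_j\log\frac{x_{t+1,j}}{x_{t,j}} .$$
Sum over $t$. The last terms telescope, and by (2),
$$\sum_j\pi_j\log(d\,x_{T+1,j})\le\log d+\|x_{T+1}\|_1\le\log d+h(x_{T+1}).$$
Since $h(x_1)\le K$, we obtain
$$\sum_{t=1}^T\Big[h(x_t)-\langle x_t,g_t\rangle+\sum_{j:\pi_j>0}\pi_j\Big(1+\log\frac{g_{t,j}}{g_j^\star}\Big)\Big]\le Th(x^\star)+K+\log d .$$

Condition on $x_t$ and $w_t$. Then $\mathsf E\langle x_t,g_t\rangle=\langle w_t,Bx_t\rangle+\|x_t\|_1/M$. A Poisson variable $G$ with mean $a>0$ has $\mathsf E(1+G)^{-1}=(1-e^{-a})/a\le1/a$. By Jensen's inequality, therefore, $\mathsf E\log g_{t,j}\ge\log(B^\top w_t)_j$.

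Now apply (4) and the identity $\sum_ip_i\log(p_i/w_i^\star)=h(x^\star)-F^\star$. The conditional expectation of the $t$-th bracket is at least
$$h(x_t)+\Phi(x_t,w_t)-\|x_t\|_1/M+h(x^\star)-F^\star .$$
The lemma follows. □

## 5. PET BY SAMPLED EM

The algorithm plays the game and adds a multiple of the calibration image $v$ to the average iterate.

> **Algorithm 1** Sampled EM
>
> Set $x_1=u$, $S_0=0$, and $L=\log(2nT)$.
> **for** $t=1,\dots,T$ **do**
> &emsp;Draw $C_t\sim\mathrm{Poi}(Bx_t)$ and set $S_t=S_{t-1}+C_t$.
> &emsp;Compute $m_t$ and $w_t$ by (7).
> &emsp;Draw $G_t\sim\mathrm{Poi}(MB^\top w_t)$ and compute $x_{t+1}$ by (8).
> **end for**
> Return $\hat x=\bar x+\theta v$, where $\theta=(m_T+L)/T$.

**Theorem 1** *There is an absolute constant $c$ with the following property. Preprocess any non-negative matrix $A$ as in Section 3.2. For any $p$, $r$, and $h$ as in* (1) *and any $\varepsilon\in(0,1]$, run Algorithm 1 with*
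$$M=\lceil c/\varepsilon\rceil,\qquad T=\big\lceil cK\varepsilon^{-1}\log(ndK/\varepsilon)\big\rceil .$$
*Then $\mathsf E\,F(\hat x)-F^\star\le\varepsilon$. Apart from $T$ calls to $\mathrm{Den}$, the expected time is $O(T(n+KMd))$. For the plain problem, the total expected time is*
$$O\Big(\Big(\frac n\varepsilon+\frac d{\varepsilon^2}\Big)\log\frac{nd}\varepsilon\Big).$$

*Proof.* Put $\delta:=(\log d+3K+2K\log T)/T$. For large $c$, we have $\delta\le1$, $M\ge4$, and $L\ge1$. Lemmas 2 and 3 and the convexity of $h$ give
$$\mathsf E\big[h(\bar x)+\max_W\bar\ell\,\big]\le F^\star+\delta+\mathsf E\|\bar x\|_1/M. \tag{11}$$

*Step 1: the mass of the iterates.* Since $w^\star/2\in W$ is deterministic, $\mathsf E\max_W\bar\ell\ge\mathsf E\,\Phi(\bar x,w^\star/2)$. Since $D(\bar x)\ge0$,
$$\langle w^\star,B\bar x+r\rangle=1+\langle g^\star,\bar x-x^\star\rangle\le1+h(\bar x)-h(x^\star).$$
Together with $h(x^\star)\le1$, this yields $\Phi(\bar x,w^\star/2)\ge F^\star-\log2-h(\bar x)/2$. Inserting this into (11) and using $h\ge\|\cdot\|_1$, we get
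$$\mathsf E\|\bar x\|_1\le4(\log2+\delta)\le7. \tag{12}$$

*Step 2: the error of the simulated projection.* Let $\Lambda:=\sum_{t=1}^TBx_t$, and put
$$\hat s:=S_T/T+r+\theta\mathbf 1,\qquad s:=B\hat x+r=\Lambda/T+r+\theta\mathbf 1 .$$
We have $h(\hat x)\le h(\bar x)+K\theta$ and $\lambda\le\theta\le\lambda+(L+1)/T$. So (10)–(12) give
$$\mathsf E\Big[h(\hat x)-\sum_ip_i\log\hat s_i\Big]-F^\star\le\delta':=\delta+\frac7M+\frac{K(L+1)}T .$$
Apply (3) to $\hat x$ and $\hat s$. Its last term is $\langle w^\star,\Lambda-S_T\rangle/T$, which has mean zero. Therefore
$$\mathsf E\Big[D(\hat x)+\sum_ip_i\phi(\hat s_i/s_i^\star)\Big]\le\delta'. \tag{13}$$

*Step 3: passing to the true projection.* For $a,b>0$, we have
$$\phi(ab)=\phi(a)+\phi(b)+(a-1)(b-1),\qquad\phi(b)\le\frac{(b-1)^2}b,\qquad\phi(a)\ge(\sqrt a-1)^2 .$$
Also, $(a-1)(b-1)\le(\sqrt a-1)^2+\frac14(\sqrt a+1)^2(b-1)^2$. Hence
$$\phi(ab)\le2\phi(a)+\frac{(b-1)^2}b+\frac{(a+1)(b-1)^2}2 .$$
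Take $a=\hat s_i/s_i^\star$ and $b=s_i/\hat s_i$, and let $\zeta:=\max_i(s_i-\hat s_i)^2/\min\{s_i,\hat s_i\}$. Then
$$p_i\phi(s_i/s_i^\star)\le2p_i\phi(\hat s_i/s_i^\star)+\zeta\Big(\frac{3p_i}{2\hat s_i}+\frac{w_i^\star}2\Big).$$
Both $\sum_ip_i/\hat s_i$ and $\|w^\star\|_1$ are at most $K$. By (3) and (13),
$$\mathsf E\,F(\hat x)-F^\star\le2\delta'+2K\,\mathsf E\,\zeta. \tag{14}$$

*Step 4: concentration.* The means $Bx_t$ are adaptive and unbounded, so we use the method of mixtures [22]. Put $X_i:=S_{T,i}-\Lambda_i$ and $V_i:=S_{T,i}+\Lambda_i+1$. For $|\alpha|\le1$, we have $e^\alpha-1-\alpha\le\alpha^2$. Conditioning round by round thus gives
$$\mathsf E\,e^{\alpha X_i-\alpha^2V_i}\le\mathsf E\,e^{\alpha X_i-\alpha^2\Lambda_i}\le1 .$$
Integrate over $\alpha\in[-1,1]$, keeping only the subinterval $|\alpha-X_i/(2V_i)|\le1/(2\sqrt{V_i})$. This gives
$$\mathsf E\big[V_i^{-1/2}e^{X_i^2/(4V_i)}\big]\le2e^{1/4}\le3 .$$
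By the arithmetic-geometric mean inequality, $2\,\mathsf E\,e^{X_i^2/(8V_i)}\le3+\mathsf E\,V_i$. By (5) and (12), $\sum_i\mathsf E\,V_i=O(nT)$. So $Z:=\max_iX_i^2/V_i$ satisfies $\mathsf E\,e^{Z/8}=O(nT)$, and hence $\mathsf E\,Z^2=O(L^2)$.

Write $\eta_i:=\min\{S_{T,i},\Lambda_i\}$. From $X_i^2\le Z(2\eta_i+1+|X_i|)$ we get $X_i^2\le2Z(2\eta_i+1)+Z^2$. Consequently,
$$T\zeta\le\max_i\frac{X_i^2}{\eta_i+L}\le4Z+\frac{Z^2}L ,$$
and $\mathsf E\,\zeta=O(L/T)$. Now (14) becomes
$$\mathsf E\,F(\hat x)-F^\star=O\Big(\frac{\log d+K\log(2nT)}T+\frac1M\Big),$$
which is at most $\varepsilon$ for large $c$.

*Step 5: time.* By (6), (12), and $\|w_t\|_1\le K$, all the sampling takes $O(T(n+KMd))$ expected time. It remains to compute the integers $m_t$.

Clearly $m_1\le1$. For $t\ge2$, put $q_i:=S_{t-1,i}+(t-1)r_i+m_{t-1}$. Convexity of $a\mapsto1/a$ gives
$$\sum_i\frac{tp_i}{q_i+1}\le\frac{t-1}t\sum_i\frac{(t-1)p_i}{q_i}+\frac1t\le K .$$
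Hence $m_t\le m_{t-1}+1$. Searching downward from $m_{t-1}+1$ takes $O(T)$ tests over the whole run, each costing $O(n)$. □

## 6. ONLINE PET WITHOUT READING A WHOLE ROW

When $n$ is very large, a bound independent of $n$ is preferable. Consider the plain problem. As in [1], we assume that an event $i\sim p$ can be drawn in constant time, for example from the list of detected events. No calibration is needed here. We let $B$ have rows $b_i:=a_i/\|a_i\|_1$, and we use only entries and row samples, each at unit cost.

> **Algorithm 2** Online Sampled EM
>
> Set $x_1=u$.
> **for** $t=1,\dots,T$ **do**
> &emsp;Draw $Md$ independent events $i\sim p$.
> &emsp;Assign each event $i$ independently to a voxel, choosing $j$ with probability $B_{ij}x_{t,j}/\langle b_i,x_t\rangle$.
> &emsp;Set $x_{t+1,j}=(1+R_{t,j})/((M+1)d)$, where $R_{t,j}$ counts the events assigned to $j$.
> **end for**
> Return the average $\bar x$ of $x_1,\dots,x_T$.

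The assignment can be sampled exactly without computing $\langle b_i,x_t\rangle$. Let $\tau:=d^{-1/2}$ and $H:=\{j:x_{t,j}>\tau\}$, so that $|H|\le\sqrt d$. Given an event $i$, compute $\beta:=\sum_{j\in H}B_{ij}x_{t,j}$. Then repeat the following trial until a voxel is returned.

- With probability $\beta/(\beta+\tau)$, return $j\in H$ drawn proportionally to $B_{ij}x_{t,j}$.
- Otherwise, draw $j\sim b_i$. If $j\notin H$, return it with probability $x_{t,j}/\tau$.

A trial returns each $j$ with probability $B_{ij}x_{t,j}/(\beta+\tau)$, so the output has the required law. The expected number of trials is at most $1+\tau/\langle b_i,x_t\rangle$. This can be large for some events, but the optimization error controls its average.

**Theorem 2** *Let $\varepsilon\in(0,1]$, $M=\lceil2/\varepsilon\rceil$, and $T=\lceil M\log d\rceil$. Then Algorithm 2 achieves $\mathsf E\,F(\bar x)-F^\star\le\varepsilon$. It uses $O(d\varepsilon^{-2}\log d)$ events, $O(d)$ working memory, and $O(d^{3/2}\varepsilon^{-2}\log d)$ expected time.*

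*Proof.* Put $\gamma_t:=F(x_t)-F^\star$ and $w_{t,i}:=p_i/\langle b_i,x_t\rangle$. Given $x_t$, the count $R_{t,j}$ is binomial with mean $Md\,x_{t,j}(B^\top w_t)_j$. A binomial variable $R$ satisfies $\mathsf E(1+R)^{-1}\le1/\mathsf E\,R$, and hence $\mathsf E\log(1+R)\ge\log\mathsf E\,R$. By (4) and $x_t,x^\star\in\Delta$,
$$\mathsf E\Big[\sum_jx_j^\star\log\frac{x_{t+1,j}}{x_{t,j}}\,\Big|\,x_t\Big]\ge\sum_{j:x^\star_j>0}x_j^\star\log(B^\top w_t)_j-\frac1M\ge\gamma_t-\frac1M .$$
Summing gives
$$\sum_{t=1}^T\mathsf E\,\gamma_t\le\log d+T/M\le2T/M. \tag{15}$$
The error bound follows by convexity.

Given $x_t$, an event takes $O(\sqrt d+\tau\|w_t\|_1)$ expected time. By (2), the rows with $\langle b_i,x_t\rangle\ge s_i^\star/2$ contribute at most $2\|w^\star\|_1=2\|g^\star\|_1\le2d$ to $\|w_t\|_1$. By (3), the other rows have total $p$-mass at most $\gamma_t/\phi(1/2)$. Every row has $\langle b_i,x_t\rangle\ge1/((M+1)d)$. Therefore
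$$\|w_t\|_1\le2d+(M+1)d\,\gamma_t/\phi(1/2),$$
and (15) gives $\sum_t\mathsf E\|w_t\|_1=O(dT)$. The total expected time is $O(TMd\sqrt d)$. □

## 7. LOWER BOUNDS

Consider the plain problem. An algorithm knows $p$ and has unlimited computational power, but it learns about $B$ only through *queries*. A query returns a chosen entry, a sample from a chosen row, or a sample from a chosen column.

Call $B$ *regular* if all its row sums equal $d$ and all its column sums equal $n$. A regular matrix satisfies (5) with $v=u$. Both of our algorithms therefore run on regular matrices in this model.

**Theorem 3** *There are constants $c_0,\varepsilon_0>0$ with the following property. Let $n\ge d$ and $d^{-1/2}\le\varepsilon\le\varepsilon_0$. Suppose a randomized algorithm makes at most $Q$ queries and, for every regular $B$ and every $p$, outputs $x$ with $F(x)-F^\star\le\varepsilon$ with probability at least $2/3$. Then*
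$$Q\ge c_0\Big(\frac d{\varepsilon^2}+\min\Big\{\frac n\varepsilon,\frac{d^{3/2}}{\sqrt\varepsilon}\Big\}\Big).$$

*Proof.* We construct one random instance for each term, and may fix the algorithm's random bits. Taking $\varepsilon_0$ small makes $d$ large.

Each instance is described by fewer than $n$ *core* rows, which vanish on any unused columns. After every core row is scaled to have sum $d$, the column sums will be deterministic and at most $n$. We divide the deficit of each column equally among the remaining rows and give those rows $p_i=0$. The resulting matrix is regular, and the added rows are deterministic. In computing errors, we may use any scaling of the rows.

*Part 1: $Q=\Omega(d/\varepsilon^2)$.* Let $k:=\lfloor d/2\rfloor$, and let $m$ be the largest odd integer below $(32\varepsilon)^{-2}$. Thus $m\le d/1024$. Use columns $(j,\pm)$ for $j\le k$, and independent uniform signs $\sigma_{ij}$ for $i\le m$ and $j\le k$. The core rows are as follows.

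- For each $j$, a row with entry $k$ in both columns $(j,\pm)$. Its $p$-mass is $1/(2k)$.
- For each $i$, a row with entries $1\pm\sigma_{ij}/8$ in the columns $(j,\pm)$. Its mass is $1/(2m)$.
- For each $i$, a mirror row with entries $1\mp\sigma_{ij}/8$. Its mass is zero.

The scaled sum of each used column is $d/2+md/k\le n$. Any query can be answered by revealing at most one sign. For a sample, first choose the pair of columns or the pair of mirrored rows, whose probability does not depend on the signs.

Write $t_j:=x_{j+}+x_{j-}$, $z_j:=x_{j+}-x_{j-}$, and $\bar\sigma_j:=\frac1m\sum_i\sigma_{ij}$. Applying $-\log s\ge1-s$ to the rows of the second kind gives
$$F(x)\ge1+\sum_j\Big(\frac{\phi(kt_j)}{2k}-\frac{\bar\sigma_jz_j}{16}\Big).$$
Terms with $kt_j>2$ are non-negative, because $\phi(s)\ge s/8$ for $s\ge2$. Let $z'_j:=z_j$ if $kt_j\le2$, and $z_j':=0$ otherwise. Then $|z_j'|\le2/k$ and $F(x)\ge1-\frac1{16}\sum_j\bar\sigma_jz_j'$.

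For comparison, put mass $1/k$ on each column $(j,\operatorname{sign}\bar\sigma_j)$. Since $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/8$,
$$F^\star\le1-\frac1{16k}\sum_j|\bar\sigma_j|+\frac1{2m}\sum_i\xi_i^2,\qquad\xi_i:=\frac1{8k}\sum_j\sigma_{ij}\operatorname{sign}\bar\sigma_j .$$
Hence the output $x$ satisfies $16\sqrt m\,(F(x)-F^\star)\ge U-U'$, where
$$U:=\frac{\sqrt m}k\sum_j|\bar\sigma_j|,\qquad U':=\sqrt m\,\Big|\sum_j\bar\sigma_jz'_j\Big|+\frac8{\sqrt m}\sum_i\xi_i^2 .$$

The variable $\sqrt m\,\bar\sigma_j$ has second moment $1$ and fourth moment at most $3$. So $\mathsf E\,U\ge1/\sqrt3$ by Hölder's inequality, and $\operatorname{Var}U\le1/k$.

To bound $U'$, split $\bar\sigma_j$ into the contributions $\alpha_j$ of the revealed signs and $\alpha_j'$ of the hidden signs. Orthogonality of martingale increments gives $\sum_j\mathsf E\,\alpha_j^2\le Q/m^2$. Given the transcript, $z'$ is fixed and the hidden signs are independent and uniform, so $\mathsf E(\sum_j\alpha_j'z_j')^2\le4/(km)$. Finally, the signs summed in $\xi_i$ are independent with mean $\mathsf E|\bar\sigma_j|\le m^{-1/2}$, so $64\,\mathsf E\,\xi_i^2\le1/m+1/k\le2/m$. By the Cauchy–Schwarz inequality,
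$$\mathsf E\,U'\le2\sqrt{\frac Q{km}}+\frac2{\sqrt k}+\frac1{4\sqrt m}.$$

If $Q/(km)$ and $\varepsilon_0$ are small enough, Chebyshev's and Markov's inequalities give $U-U'\ge1/2$ with probability above $1/2$. On that event the error is at least $1/(32\sqrt m)>\varepsilon$. Thus $Q=\Omega(km)=\Omega(d/\varepsilon^2)$.

*Part 2: the second term.* We may assume $n\ge2d$, since otherwise Part 1 suffices. Let
$$\kappa:=\lfloor10^{-6}/\varepsilon\rfloor\le\sqrt d,\qquad m:=4\big\lceil\sqrt{d/\kappa}\,\big\rceil,$$
and let $k$ be the largest multiple of $m$ not exceeding $d/4$. For small $\varepsilon_0$, we have $\kappa\ge1$, $k\ge d/5$, and $\kappa m\le d/4$.

Form a bipartite graph with $k$ left vertices $i$ and $\kappa m$ right vertices $l$. Divide each side into groups of size $m$. Join each left group to each right group by an independent uniform perfect matching, called a *block*. Left vertices then have degree $\kappa$, and right vertices have degree $k/m$. Give each edge an independent uniform sign $\sigma_{il}$.

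There are *private* columns $(i,\pm)$ and *shared* columns $(l,\pm)$. The core rows are as follows.

- The *probe* row $(i,\pm)$ has entry $4k$ in the private column $(i,\pm)$, and entry $m$ in the shared column $(l,\pm\sigma_{il})$ for each neighbor $l$ of $i$. Its mass is $1/(4k)$.
- The *anchor* row $l$ has the single entry $3\kappa m/2$, in column $(l,+)$. Its mass is $1/(2\kappa m)$.

Each shared column meets exactly $k/m$ probe rows. After scaling, these contribute at most $d/4$ to its sum. All column sums are deterministic and at most $5d/4\le n$.

In the scaling listed above, $B^\top p$ equals $1$ on the private columns and on the columns $(l,+)$, and it equals $1/4$ on the columns $(l,-)$. So, with $s:=Bx$,
$$F(x)\ge1+\sum_{\text{rows }\iota}p_\iota\,\phi(s_\iota)+\frac34\sum_lx_{l-}. \tag{16}$$
Moreover, $F^\star=1$. To attain this value, take $x_{l+}=2/(3\kappa m)$ and $x_{l-}=0$, and choose the private coordinates so that every probe row has $s_\iota=1$.

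*Few edges are revealed.* We answer queries by revealing edges together with their signs. A sample from a probe row lands in a shared column with probability at most $\kappa m/(4k)$. A sample from a shared column lands in a probe row with probability at most $d/(4n)$. These events are independent of the graph and the signs. When one occurs, we answer by revealing the edge at the queried vertex in a uniformly chosen block. All other samples reveal nothing.

An entry query at a probe row and a shared column *tests* whether a pair $(i,l)$ is an edge, and reveals the edge if so. Other entries are deterministic. We also give two kinds of information for free. Once a vertex has taken part in $m/4$ tests within a block, its edge in that block is revealed. Once $m/4$ edges of a block are known, the whole block is revealed.

Given the transcript, each block is uniform among the matchings that contain the known edges and avoid the failed tests. Consider a new test $(i,l)$ in which neither vertex has a known partner in the block, and take a consistent matching containing $(i,l)$. At least $m/4$ other edges $(i',l')$ of this matching are unknown and have both $(i,l')$ and $(i',l)$ untested. For each of them, exchanging partners gives another consistent matching, from which the original can be recovered. The test therefore succeeds with probability at most $4/m$.

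The first free rule reveals at most $8Q/m$ edges. The second multiplies the total by at most four. So the expected number of revealed edges is
$$O\big(Q(\sqrt{\kappa/d}+d/n)\big).$$
Suppose $Q$ is at most a sufficiently small constant times $\min\{n\kappa,d^{3/2}\sqrt\kappa\}$. Then, with probability at least $0.9$, at most a quarter of the $k\kappa$ edges are revealed.

*The error is then large.* Condition on such a transcript and on the graph. The output $x$ is fixed, and the hidden signs are independent and uniform. Call $l$ *good* if $x_{l+}-x_{l-}\ge1/(4\kappa m)$.

Any other $l$ has $x_{l+}\le1/(3\kappa m)$ or $x_{l-}\ge1/(12\kappa m)$. In either case it contributes at least $1/(16\kappa m)$ to (16). So if more than a quarter of the right vertices are not good, the error exceeds $1/64>\varepsilon$.

Otherwise, at least half of the edges are hidden and end at good vertices. At least $k/3$ left vertices $i$ then have $\kappa/4$ or more such edges. For each of these vertices, $s_{i+}-1$ is an affine function of the hidden signs at $i$, with at least $\kappa/4$ coefficients of size at least $1/(8\kappa)$. Its second moment is thus at least $1/(256\kappa)$, and its fourth moment is at most three times the square of its second moment.

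By the Paley–Zygmund inequality, $(s_{i+}-1)^2\ge1/(512\kappa)$ with probability at least $1/12$. In that case $\phi(s_{i+})\ge1/(2048\kappa)$. These events are independent across $i$. As $k$ is large, at least $k/72$ of them occur with probability at least $0.9$. Then (16) gives
$$F(x)-F^\star\ge\frac1{4\cdot72\cdot2048\,\kappa}>\varepsilon .$$
The algorithm thus fails with probability at least $0.8$, a contradiction. Since $\kappa=\Theta(1/\varepsilon)$, this proves the second bound. □

By Markov's inequality, Theorems 1 and 2 give algorithms with worst-case query bounds of the same order and success probability $2/3$. Also, if $n\le d^{4/3}$, then
$$\frac n\varepsilon\le\Big(\frac d{\varepsilon^2}\Big)^{1/3}\Big(\frac{d^{3/2}}{\sqrt\varepsilon}\Big)^{2/3}\le\max\Big\{\frac d{\varepsilon^2},\frac{d^{3/2}}{\sqrt\varepsilon}\Big\}.$$
The upper and lower bounds therefore match as follows.

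**Corollary 1** *Let $n\ge d$ and $d^{-1/2}\le\varepsilon\le\varepsilon_0$. Up to a factor $O(\log d)$, the query complexity of PET on regular matrices is*

- *$n/\varepsilon+d/\varepsilon^2$, if $n\le d^{4/3}$;*
- *$\min\{n,d^{3/2}\}$, if $\varepsilon$ is fixed.* □

Lines in space form a four-parameter family. The first case thus covers the scaling $n\asymp d^{4/3}$ of a fully three-dimensional scanner whose lines are discretized at voxel resolution.

## 8. CONCLUDING REMARKS

We have shown that, once a scanner has been calibrated, reconstruction at a fixed accuracy takes nearly linear time in the size of the counts and the image, however dense or ill-conditioned the system matrix is. The proofs use only the non-negativity of the matrix. They apply equally to Poisson deblurring and to fitting mixture weights over a fixed dictionary.

Three questions remain. First, Theorem 3 concerns entry and sampling access, and it does not exclude faster algorithms based on other data structures. Second, the optimal dependence on $\varepsilon$ is undetermined when $n$ is much larger than $d^{4/3}$. Third, we treat the matrix as fixed, whereas attenuation rescales its rows differently for each patient. This changes the linear term of the likelihood, and we do not know whether one preprocessing step can serve attenuation factors of unbounded range.

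Our results are theoretical. The constants have not been optimized, and the algorithms have not been tested on scanner data.

## 9. REFERENCES

[1] Y.-H. Li, "Online positron emission tomography by online portfolio selection," in *IEEE Int. Conf. Acoustics, Speech and Signal Processing*, 2020.

[2] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Med. Imag.*, vol. 1, 1982.

[3] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Stat. Decis.*, Supplement 1, 1984.

[4] A. N. Iusem, "A short convergence proof of the EM algorithm for a specific Poisson model," *Braz. J. Probab. Stat.*, vol. 6, 1992.

[5] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework," 2026, arXiv:2610.16335.

[6] C.-E. Tsai, H.-C. Cheng, and Y.-H. Li, "Fast minimization of expected logarithmic loss via stochastic dual averaging," in *Int. Conf. Artificial Intelligence and Statistics*, 2024.

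[7] F. Criado, D. Martínez-Rubio, and S. Pokutta, "Fast algorithms for packing proportional fairness and its dual," 2021, arXiv:2109.03678.

[8] J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," 2026, arXiv:2611.30805.

[9] M. D. Grigoriadis and L. G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games," *Oper. Res. Lett.*, vol. 18, 1995.

[10] K. L. Clarkson, E. Hazan, and D. P. Woodruff, "Sublinear optimization for machine learning," *J. ACM*, vol. 59, 2012.

[11] Y. Carmon, Y. Jin, A. Sidford, and K. Tian, "Coordinate methods for matrix games," 2020, arXiv:2009.08447.

[12] C. Koufogiannakis and N. E. Young, "A nearly linear-time PTAS for explicit fractional packing and covering linear programs," *Algorithmica*, vol. 70, 2014.

[13] L. Szirmay-Kalos, M. Magdics, B. Tóth, and T. Bükki, "Averaging and Metropolis iterations for positron emission tomography," *IEEE Trans. Med. Imag.*, vol. 32, 2013.

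[14] G. Celeux and J. Diebolt, "The SEM algorithm: A probabilistic teacher algorithm derived from the EM algorithm for the mixture problem," *Comput. Stat. Q.*, vol. 2, 1985.

[15] N. He, Z. Harchaoui, Y. Wang, and L. Song, "Fast and simple optimization for Poisson likelihood models," 2016, arXiv:1608.01264.

[16] J.-K. Wang, J. Abernethy, and K. Y. Levy, "No-regret dynamics in the Fenchel game: A unified framework for algorithmic convex optimization," *Math. Program.*, vol. 205, 2024.

[17] R. M. Bell and T. M. Cover, "Competitive optimality of logarithmic investment," *Math. Oper. Res.*, vol. 5, 1980.

[18] A. Ben-Tal, T. Margalit, and A. Nemirovski, "The ordered subsets mirror descent optimization method with applications to tomography," *SIAM J. Optim.*, vol. 12, 2001.

[19] M. D. Vose, "A linear algorithm for generating random numbers with a given distribution," *IEEE Trans. Softw. Eng.*, vol. 17, 1991.

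[20] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, vol. 71, 2005.

[21] L. H. Y. Chen, "Poisson approximation for dependent trials," *Ann. Probab.*, vol. 3, 1975.

[22] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, vol. 32, 2004.
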